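# Divide-and-Conquer Learning with Nyström: A Short Proof of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

DC-NY, due to Yin et al. (2020), scales up Kernel Regularized Least Squares (KRLS) by combining data splitting, Nyström subsampling and preconditioned conjugate gradient. We give a short proof that it attains the optimal learning rate. A projection identity expresses the error of each local estimator, and a single covariance comparison then bounds the bias, the variance and the solver error. The only outside tools are the matrix Bernstein inequality and the textbook conjugate gradient bound. The original statement leaves two things implicit: a logarithmic factor in the number of centers, and centered noise. We show by counterexamples that neither can simply be dropped, and we prove what holds without them.

## Introduction

KRLS is statistically optimal under standard source and capacity conditions (Caponnetto and De Vito 2007), but solving it directly on $N$ examples takes cubic time. DC-NY splits the data into $p$ blocks, restricts each local problem to $m$ Nyström centers, runs $t$ steps of preconditioned conjugate gradient (PCG), and averages the results. Theorem 1 of Yin et al. (2020) asserts that this preserves the rate $N^{-2r/(2r+\gamma)}$. Their analysis splits the error into four terms, passing through a noise-free local estimator and a global Nyström estimator.

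This paper proves the theorem without those auxiliary estimators. Let $A$ and $B$ be the regularized covariance operators of a block and of its centers. The Nyström estimator is an orthogonal projection in the inner product given by $A$. The preconditioner $B$ also supplies an explicit approximation of the target inside the Nyström space. It therefore suffices to know that $A$ and $B$ are comparable to their common mean.

Theorem 1 below covers all the original values of $r$, $\gamma$ and $p$, with $t\ge\log N$ and explicit constants. It spells out two conventions of the original paper.

1. **The notation $m\ge\mathcal O(N^{1/(2r+\gamma)})$ suppresses a logarithm.** Table 1 of Yin et al. suppresses the same factor when quoting earlier Nyström theorems.
2. **The noise is centered given the input.** This is what justifies the factor $1/p^2$ on the noise term in their Lemma 1.

The statement is false if either convention is simply removed (Theorem 3). Theorem 2 gives the bounds that hold without them. The proof of Theorem 1 uses neither of these supplements.

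We first review related work and describe the estimator. We then give the theorems, their computational cost and the error decomposition. The proofs of the theorems are in the Appendix.

**Table 1:** Conditions for the optimal rate, up to constants, with $\lambda=N^{-1/(2r+\gamma)}$ and fixed confidence. The first two rows use the worst-case leverage bound for a bounded kernel.

| Result | $p$ | $m$ | $t$ | Centered noise |
|---|---|---|---|---|
| Rudi, Camoriano, and Rosasco (2015) | $1$ | $\lambda^{-1}\log N$ | exact solve | not needed |
| Rudi, Carratino, and Rosasco (2017) | $1$ | $\lambda^{-1}\log N$ | $\log N$ | not needed |
| Theorem 1 | $\le\lambda^{1-2r}$ | $\lambda^{-1}\log N$ | $\log N$ | assumed |
| Theorem 2, fewest centers | $\le\lambda^{1-2r}$ | $\lambda^{-1}$ | $\log^2N$ | assumed only if $2r>1+\gamma$ |

## Related Work

The closest analyses are those of Rudi, Camoriano, and Rosasco (2015) for Nyström KRLS and Rudi, Carratino, and Rosasco (2017) for its PCG version, FALKON. Together they treat the case $p=1$. We take from them the comparison of regularized covariances and its use for the preconditioner. Our approximation of the target is a vector form of their bound on the Nyström projection. Their route also uses interpolation inequalities for fractional powers of operators and a separate concentration bound for the noise. The proof here needs neither.

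Zhang, Duchi, and Wainwright (2015) analyzed distributed KRLS through the principle that averaging divides the variance by $p$. Lin, Wang, and Zhou (2020) and, for Nyström with PCG, Yin et al. (2021) enlarged the admissible range of $p$. Li, Liu, and Wang (2023) studied shared centers.

Conditioning on a well-behaved design follows Hsu, Kakade, and Zhang (2014). Mourtada and Rosasco (2022) give an elementary analysis of exact ridge regression with the same trace estimate for the variance, but their bias bound does not reach the optimal rate for $r>1/2$. The projection property is Céa's lemma, which Filipovic and Tissot-Daguette (2026, Proposition 3.9) state for Nyström approximation at fixed points. Our contribution is to combine these ideas into the identity of Lemma 1, from which the distributed, iterative theorem follows directly.

Among the supplements, Lemma 3 combines Maurey's sampling argument (Pisier 1981) with a randomized Kaczmarz step (compare Griebel and Oswald 2017). Theorem 3(b) is a kernel instance of the second-order bias of averaging studied by Rosenblatt and Nadler (2016).

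## Statistical and Computational Setting

The examples $(x_i,y_i)_{i=1}^N$ are independent with law $\rho$. The space $\mathcal H$ is a separable reproducing kernel Hilbert space whose kernel is measurable and satisfies $K(x,x)\le\kappa^2$. Write $K_x=K(x,\cdot)$ and $\mathcal E(f)=\mathbb E(f(x)-y)^2$.

### Kernel Regularized Least Squares

KRLS minimizes the empirical squared error plus $\lambda\|f\|^2$ over $\mathcal H$. For a positive operator $S$, put $\langle f,g\rangle_S=\langle f,Sg\rangle$ and $\|f\|_S^2=\langle f,f\rangle_S$. Define

$$C=\mathbb E[K_x\otimes K_x],\qquad T=C+\lambda I,\qquad \mathcal N(\lambda)=\operatorname{tr}(CT^{-1}).$$

We exclude the trivial case $C=0$.

### Divide-and-Conquer KRLS with Nyström

The data are split into $p$ blocks of size $n=N/p$. Each block draws $m\le n$ of its inputs as centers, uniformly without replacement. These choices of indices are independent of the data, so we regard them as fixed. The centers of a block are then $m$ independent draws from the input distribution.

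**Local Nyström estimator.** In one block, let $C_n$ and $C_m$ be the averages of $K_x\otimes K_x$ over the inputs and over the centers. Let $\mathcal H_m$ be the span of the $K_x$ at the centers, and set

$$A=C_n+\lambda I,\qquad B=C_m+\lambda I,\qquad g=\frac1n\sum_{i=1}^n y_iK_{x_i}.$$

The minimizer $\tilde f$ of the local KRLS objective over $\mathcal H_m$ is characterized by

$$\langle\phi,\tilde f\rangle_A=\langle\phi,g\rangle\qquad\text{for all }\phi\in\mathcal H_m.\tag{1}$$

**Local PCG estimator.** DC-NY solves (1) by the FALKON iteration, started at zero. Let $\mathbf K_{nm}$ and $\mathbf K_{mm}$ be the input–center and center–center kernel matrices. The system matrix and the preconditioner $\mathbf P$ satisfy

$$\mathbf H=\mathbf K_{nm}^\top\mathbf K_{nm}+\lambda n\mathbf K_{mm},\qquad(\mathbf P\mathbf P^\top)^{-1}=\tfrac nm\mathbf K_{mm}^2+\lambda n\mathbf K_{mm}.$$

On the coefficient vector of $f\in\mathcal H_m$, these matrices have quadratic forms $n\|f\|_A^2$ and $n\|f\|_B^2$. Define $M:\mathcal H_m\to\mathcal H_m$ by $\langle\phi,Mf\rangle_B=\langle\phi,f\rangle_A$ for all $\phi\in\mathcal H_m$. The $t$-th iterate $\hat f$ is the minimizer of $\|f-\tilde f\|_A$ over

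$$\operatorname{span}\{M\tilde f,\dots,M^t\tilde f\}.\tag{2}$$

This description also covers singular $\mathbf K_{mm}$, where the iteration is run in a basis of $\mathcal H_m$. The standard conjugate gradient bound (Saad 2003, Chapters 6 and 9) reads

$$\nu^{-1}B\preceq A\preceq\nu B\quad\Longrightarrow\quad\|\hat f-\tilde f\|_A\le2\Big(\frac{\nu-1}{\nu+1}\Big)^t\|\tilde f\|_A.\tag{3}$$

**Averaging.** The output is $\hat f^m_{D,\lambda}=\frac1p\sum_j\hat f_j$, where $j$ indexes the blocks.

## Theoretical Assessments

We use the four assumptions of Yin et al., keeping only the second moment from their noise condition.

**Assumption 1.** The risk $\mathcal E$ has a minimizer $f_{\mathcal H}$ in $\mathcal H$.

With $z=y-f_{\mathcal H}(x)$, it follows that $\mathbb E[zK_x]=0$ and

$$\mathcal R(f):=\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_C^2.$$

**Assumption 2.** Almost surely, $\mathbb E[z^2\mid x]\le\sigma^2$.

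Hence $\mathbb E[y^2\mid x]\le Y^2$, where $Y=\kappa\|f_{\mathcal H}\|+\sigma$. We call the noise *centered* if $\mathbb E[z\mid x]=0$.

**Assumption 3.** For some $Q>0$ and $\gamma\in(0,1]$, $\mathcal N(\lambda)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

**Assumption 4.** For some $s>0$ and $R<\infty$, $\|C^{-s}f_{\mathcal H}\|\le R$.

Put $r=1/2+\min(s,1/2)$ and $R_0=\kappa^{2s+1-2r}R$. Then $\|C^{1/2-r}f_{\mathcal H}\|\le R_0$. Since $c^{2r-1}\lambda^{2-2r}\le c+\lambda$ for all $c\ge0$,

$$\lambda^2\|f_{\mathcal H}\|_{T^{-1}}^2\le R_0^2\lambda^{2r}.\tag{4}$$

From now on $\lambda=N^{-1/(2r+\gamma)}$. The target rate is $\lambda^{2r}$, and

$$1/N\le\lambda^{2r},\qquad\mathcal N(\lambda)/N\le Q\lambda^{2r}.\tag{5}$$

We write $\mathbb E_y$ for expectation conditional on all the inputs.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and the noise is centered. Let $\delta\in(0,1]$, and let $N\ge2$ be large enough that $\lambda\le\|C\|$. If*

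$$t\ge\log N,\qquad p\le N^{\frac{2r-1}{2r+\gamma}},\qquad m\ge16\kappa^2N^{\frac1{2r+\gamma}}\log\frac{2N}\delta,$$

*then, with probability at least $1-\delta$,*

$$\mathbb E_y[\mathcal E(\hat f^m_{D,\lambda})]-\mathcal E(f_{\mathcal H})\le(32R_0^2+4\sigma^2Q+16Y^2)\,N^{-\frac{2r}{2r+\gamma}}.$$

**Remark 1.** The condition on $p$ is equivalent to $n\ge\lambda^{-1-\gamma}$, so an admissible $m\le n$ exists for all large $N$. The proof uses only $n\ge m$. It therefore also allows $p$ up to order $N\lambda/\log(2N/\delta)$, in line with the later work cited above.

The next theorem drops both conventions and averages over all the randomness.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $N$ is sufficiently large. Let $\omega=\max\{1,16\kappa^2\log(2N^3)/(m\lambda)\}$. If*

$$t\ge\omega\log N,\qquad p\le N^{\frac{2r-1}{2r+\gamma}},\qquad m\ge\kappa^2N^{\frac1{2r+\gamma}},$$

*then*

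$$\mathbb E\,\mathcal R(\hat f^m_{D,\lambda})=\mathcal O\big(\lambda^{2r}+\lambda^{-1-\gamma}n^{-2}\big).$$

*For centered noise the second term is absent. It is always at most $\lambda^{1+\gamma}$, so the optimal rate also holds for uncentered noise whenever $2r\le1+\gamma$.*

**Theorem 3.** *Each of the following occurs for a kernel and a distribution that satisfy Assumptions 1–4, have bounded outputs, and do not depend on $N$.*

*(a) The labels are noiseless and $r=\gamma=p=1$. For any constants $c_1,c_2>0$, the choices $m=\lceil c_1N^{1/3}\rceil$ and $t=\lceil c_2\log N\rceil$ give $\mathcal R(\hat f^m_{D,\lambda})\gtrsim N^{-1/2}$ with probability tending to one. The target rate is $N^{-2/3}$.*

*(b) The noise is uncentered, and $r,\gamma$ are any admissible values with $2r>1+\gamma$. Along a sequence of admissible pairs $(N,p)$, with $m=n$ and any $t\ge1$, we have $\mathcal R(\hat f^m_{D,\lambda})\gtrsim\lambda^{1+\gamma}\gg\lambda^{2r}$ with probability tending to one.*

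**Remark 2.** A lower bound on a nonnegative variable that holds with probability tending to one also holds, up to a constant, for its conditional expectations. Theorem 3 therefore applies however the original statement divides the randomness between "probability" and "expectation".

### Complexity Analysis

Each processor uses $\mathcal O(nmt+m^3)$ time and $\mathcal O(nm)$ space. At the smallest admissible parameters and fixed $\delta$, Theorems 1 and 2 both have $mt=\mathcal O(\lambda^{-1}\log^2N)$. This recovers the costs reported by Yin et al., who omit logarithms.

### Error Decomposition

Fix a block. Let $\Pi$ be the projection onto $\mathcal H_m$ that is orthogonal for $\langle\cdot,\cdot\rangle_A$, and let $\xi=\frac1n\sum_iz_iK_{x_i}$.

**Lemma 1.** *For every sample, $\tilde f-f_{\mathcal H}=w-\beta$, where*

$$w=\Pi A^{-1}\xi,\qquad\beta=\lambda\Pi A^{-1}f_{\mathcal H}+\lambda(I-\Pi)B^{-1}f_{\mathcal H}.$$

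*Proof.* Equation (1) says that $\tilde f=\Pi A^{-1}g$. Since $g=Af_{\mathcal H}-\lambda f_{\mathcal H}+\xi$,

$$\tilde f-f_{\mathcal H}=w-\lambda\Pi A^{-1}f_{\mathcal H}-(I-\Pi)f_{\mathcal H}.\tag{6}$$

The vector $f_{\mathcal H}-\lambda B^{-1}f_{\mathcal H}=C_mB^{-1}f_{\mathcal H}$ lies in $\mathcal H_m$, so $I-\Pi$ annihilates it. ∎

Both parts of $\beta$ are projections of a vector $\lambda S^{-1}f_{\mathcal H}$ with $S$ close to $T$. Thus (4) bounds the regularization error and the Nyström error at once.

## Conclusions

The optimal rate of DC-NY follows from one projection identity and one covariance comparison. Some extra cost in centers or iterations is unavoidable, as is a condition on the noise when $2r>1+\gamma$. For $m\asymp1/\lambda$, order $\log N$ iterations can fail and order $\log^2N$ suffice. We do not determine the exact order between these.

## References

Caponnetto, A., and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7(3):331–368.

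Filipovic, D., and Tissot-Daguette, V. 2026. A kernel framework for linear operator equations. arXiv:2611.31626.

Griebel, M., and Oswald, P. 2017. Stochastic subspace correction in Hilbert space. arXiv:1712.02111.

Hsu, D.; Kakade, S. M.; and Zhang, T. 2014. Random design analysis of ridge regression. *Found. Comput. Math.* 14(3):569–600.

Li, J.; Liu, Y.; and Wang, W. 2023. Optimal convergence rates for distributed Nyström approximation. *JMLR* 24.

Lin, S.-B.; Wang, D.; and Zhou, D.-X. 2020. Distributed kernel ridge regression with communications. *JMLR* 21.

Mourtada, J., and Rosasco, L. 2022. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Rivlin, T. J. 1990. *Chebyshev Polynomials*, 2nd ed. Wiley.

Rosenblatt, J., and Nadler, B. 2016. On the optimality of averaging in distributed statistical learning. *Information and Inference* 5(4). arXiv:1407.2724.

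Rudi, A.; Camoriano, R.; and Rosasco, L. 2015. Less is more: Nyström computational regularization. In *NIPS*, 1657–1665.

Rudi, A.; Carratino, L.; and Rosasco, L. 2017. FALKON: An optimal large scale kernel method. In *NIPS*, 3888–3898.

Saad, Y. 2003. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM.

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8(1–2):1–230.

Yin, R.; Liu, Y.; Lu, L.; Wang, W.; and Meng, D. 2020. Divide-and-conquer learning with Nyström: Optimal rate and algorithm. In *AAAI*.

Yin, R.; Liu, Y.; Wang, W.; and Meng, D. 2021. Distributed Nyström kernel learning with communications. In *ICML*, 12019–12028.

Zhang, Y.; Duchi, J.; and Wainwright, M. 2015. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR* 16:3299–3340.

## Appendix

### Proof of Theorem 1

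We use the matrix Bernstein inequality (Tropp 2015, Theorem 7.7.1, applied to both signs). Let $X_i$ be independent, centered, symmetric matrices with $\|X_i\|\le h$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $u\ge\|V\|^{1/2}+h/3$,

$$\Pr\Big(\Big\|\sum_iX_i\Big\|>u\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+hu/3}\Big).$$

For trace-class $V$ the inequality extends to $\mathcal H$: compress to increasing finite spans of an eigenbasis of $V$ and pass to the limit. The following consequence is standard.

**Lemma 2.** *Let $\hat C$ be the empirical covariance of $k$ independent inputs. Let $0<\mu\le\|C\|$, $\ell\ge1$, $h=\kappa^2/(k\mu)$ and $S=C+\mu I$. With probability at least $1-16\kappa^2\mu^{-1}e^{-\ell}$,*

$$\|S^{-1/2}(\hat C-C)S^{-1/2}\|\le\sqrt{2h\ell}+h\ell.$$

*The right side is at most $1/2$ when $h\ell\le1/16$.*

*Proof.* The operators $Z_i=k^{-1}S^{-1/2}(K_{x_i}\otimes K_{x_i})S^{-1/2}$ satisfy $0\preceq Z_i\preceq hI$. Hence $X_i=Z_i-\mathbb EZ_i$ has norm at most $h$, and $\sum_i\mathbb EX_i^2\preceq V:=hCS^{-1}$. We have $h/2\le\|V\|\le h$ and $\operatorname{tr}V\le h\kappa^2/\mu$. Take $u=\sqrt{2h\ell}+h\ell$, which satisfies $u^2\ge2\ell(h+hu/3)$. ∎

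Apply Lemma 2, with $\mu=\lambda$ and $\ell=\log(2N/\delta)$, to the $p$ blocks and the $p$ sets of centers. Since $n\ge m\ge16\kappa^2\ell/\lambda$, the total failure probability is at most $2pne^{-\ell}=\delta$. Outside this event, every block satisfies

$$\tfrac12T\preceq A\preceq\tfrac32T,\qquad\tfrac12T\preceq B\preceq\tfrac32T.\tag{7}$$

Fix inputs for which (7) holds. Then $C\preceq2A$ and $\frac13B\preceq A\preceq3B$, and both $A^{-1}$ and $B^{-1}$ are at most $2T^{-1}$.

**Bias.** The two parts of $\beta$ are $A$-orthogonal, and projections contract the $A$-norm. By (4),

$$\|\beta\|_C^2\le2\|\beta\|_A^2\le2\lambda^2\big(\|f_{\mathcal H}\|_{A^{-1}}^2+3\|f_{\mathcal H}\|_{B^{-1}}^2\big)\le16R_0^2\lambda^{2r}.\tag{8}$$

**Variance.** The operator $G=\Pi A^{-1}$ is self-adjoint, because $A\Pi=\Pi^*A$. Also $GAG\preceq A^{-1}$, because $\|Gf\|_A\le\|A^{-1}f\|_A$. Centered noise gives $\mathbb E_y[\xi\otimes\xi]\preceq\sigma^2C_n/n\preceq\sigma^2A/n$. Therefore

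$$\mathbb E_y\|w\|_C^2\le\frac{\sigma^2}n\operatorname{tr}(CGAG)\le\frac{2\sigma^2\mathcal N(\lambda)}n.\tag{9}$$

**Solver error.** Taking $\phi=\tilde f$ in (1) and applying Cauchy–Schwarz gives $\|\tilde f\|_A^2\le\frac1n\sum_iy_i^2$. By (3) with $\nu=3$,

$$\mathbb E_y\|\hat f-\tilde f\|_C^2\le8\cdot4^{-t}Y^2\le8Y^2/N.\tag{10}$$

**Averaging.** Given the inputs, the $\beta_j$ are fixed and the $w_j$ are independent and centered. Lemma 1 and convexity give

$$\begin{aligned}\mathbb E_y\mathcal R(\hat f^m_{D,\lambda})&\le\frac2p\sum_j\|\beta_j\|_C^2+\frac2{p^2}\sum_j\mathbb E_y\|w_j\|_C^2+\frac2p\sum_j\mathbb E_y\|\hat f_j-\tilde f_j\|_C^2\\&\le32R_0^2\lambda^{2r}+\frac{4\sigma^2\mathcal N(\lambda)}N+\frac{16Y^2}N.\end{aligned}$$

Now (5) completes the proof of Theorem 1. ∎

### Proof of Theorem 2

With fewer centers, $B$ need not satisfy (7). We use the following approximation bound instead.

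**Lemma 3.** *If $m\ge\kappa^2/\lambda$, then every fixed $\phi\in\mathcal H$ satisfies*

$$\mathbb E\operatorname{dist}_T(C\phi,\mathcal H_m)^2\le6\kappa^2\lambda\|\phi\|_C^2/m.$$

*Proof.* Extend the centers $\tilde x_1,\dots,\tilde x_m$ by one independent input. Let $e_k$ be the residual of $C\phi$ after $\mathcal H$-orthogonal projection onto the span of $K_{\tilde x_1},\dots,K_{\tilde x_k}$. Put $k_0=\lceil m/2\rceil$. Comparison with the unbiased estimate $k_0^{-1}\sum_{i\le k_0}\phi(\tilde x_i)K_{\tilde x_i}$ of $C\phi$ gives

$$\mathbb E\|e_{k_0}\|^2\le2\kappa^2\|\phi\|_C^2/m.$$

For $x=\tilde x_{k+1}$, which is independent of $e_k$,

$$\|e_{k+1}\|^2\le\|e_k-\kappa^{-2}e_k(x)K_x\|^2\le\|e_k\|^2-\kappa^{-2}e_k(x)^2.$$

Take expectations and sum over $k_0\le k\le m$. Some $k$ in this range has $\mathbb E\|e_k\|_C^2\le(2\kappa^2/m)\mathbb E\|e_{k_0}\|^2$. For this $k$, $\mathbb E\|e_k\|_T^2\le3\lambda\mathbb E\|e_{k_0}\|^2$. ∎

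**The good event.** Put $\ell=\log(2N^3)$ and $\eta=\kappa^2/(n\lambda)\le\kappa^2\lambda^\gamma$. Take $N$ so large that $54\ell^2\eta\le1$ and $16\ell\lambda\le\|C\|$. Let $\Omega_j$ be the event that the bound of Lemma 2 holds for block $j$ at $\mu=\lambda$, and for its centers at both $\mu=\lambda$ and $\mu=\omega\lambda$. Then $\Omega=\bigcap_j\Omega_j$ has probability at least $1-2N^{-2}$.

For every sample, $C\preceq\kappa^2A/\lambda$. Also $\|\hat f\|_A\le2\|\tilde f\|_A$, because the space (2) contains zero. Thus $\mathbb E_y\mathcal R(\hat f^m_{D,\lambda})=\mathcal O(1/\lambda)$ always, and $\Omega^c$ contributes $\mathcal O(1/N)$.

**Solver error and bias.** On $\Omega_j$, the operator $A$ satisfies (7), and $T/(2\omega)\preceq B\preceq3\omega T/2$. So (3) applies with $\nu=3\omega$. Since $(\nu-1)/(\nu+1)\le e^{-2/\nu}$, the bound $8Y^2/N$ in (10) still holds. By (6) and (4),

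$$\|\beta\|_C^2\le3\operatorname{dist}_T(f_{\mathcal H},\mathcal H_m)^2+4R_0^2\lambda^{2r}.$$

Write $f_{\mathcal H}=CT^{-1}f_{\mathcal H}+\lambda T^{-1}f_{\mathcal H}$. Lemma 3 and (4) bound the expected squared distance by $14R_0^2\lambda^{2r}$. For centered noise, (9) and the averaging step finish the proof.

**Uncentered noise.** It remains to bound the average of the $w_j$. In block $j$, let $\Pi_0$ be the $T$-orthogonal projection onto $\mathcal H_m$, and set

$$\zeta=T^{-1}\xi,\qquad\Delta=T^{-1}(C_n-C),\qquad\tau^2=\sigma^2\mathcal N(\lambda)/n.$$

Since $\mathbb E[zK_x]=0$, we have $\mathbb E\|\zeta\|_T^2\le\tau^2$. The operator $\Delta$ is self-adjoint for the $T$-inner product, with norm at most $1/2$ on $\Omega_j$. The equations $\langle\phi,w\rangle_A=\langle\phi,\xi\rangle$ for $\phi\in\mathcal H_m$ say that $w=\Pi_0(\zeta-\Delta w)$.

Define $w'=\Pi_0(\zeta-\mathbf 1_{\Omega_j}\Delta w)$. Then $w'=w$ on $\Omega_j$, and $\|w'\|_T\le2\|\zeta\|_T$ always. The $w'_j$ are independent and identically distributed, so

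$$\mathbb E\Big[\mathbf 1_\Omega\Big\|\frac1p\sum_jw_j\Big\|_C^2\Big]\le\frac{4\tau^2}p+\|\mathbb Ew'\|_C^2.\tag{11}$$

To bound the mean, fix $\psi$ with $\|\psi\|_C\le1$. Put $u=CT^{-1}\psi$, $v=u-\Pi_0u$ and $h=\kappa^2/(m\lambda)\le1$. Then $\|u\|_T\le1$, and Lemma 3 gives $\mathbb E\|v\|_T^2\le6h$. Moreover,

$$\langle\psi,w'\rangle_C=\langle\Pi_0u,\zeta\rangle_T-\mathbf 1_{\Omega_j}\langle\Delta\Pi_0u,w'\rangle_T.\tag{12}$$

Split the centered sums as $\zeta=\zeta_c+\zeta_o$ and $\Delta=\Delta_c+\Delta_o$, over the centers and the other examples. Both $\zeta_o$ and $\Delta_o$ are independent of $\Pi_0$. The first term of (12) therefore has mean $-\mathbb E\langle v,\zeta_c\rangle_T$, whose absolute value is at most $\sqrt{6hm/n}\,\tau=\sqrt{6\eta}\,\tau$.

For the second term, write

$$\Delta\Pi_0u=\Delta_o\Pi_0u+\Delta_cu-\Delta_cv.$$

For fixed $f$, both $\mathbb E\|\Delta_of\|_T^2$ and $\mathbb E\|\Delta_cf\|_T^2$ are at most $n^{-1}\mathbb E[f(x)^2\|K_x\|_{T^{-1}}^2]\le\eta\|f\|_C^2$. So the first two summands each have second moment at most $\eta$. On $\Omega_j$, the $T$-operator norm of $\Delta_c$ is at most $3\ell\sqrt h\,m/n$. Hence

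$$\mathbb E[\mathbf 1_{\Omega_j}\|\Delta_cv\|_T^2]\le54\ell^2\eta^2\le\eta.$$

By Cauchy–Schwarz, the mean of the second term of (12) is at most $3\sqrt\eta\cdot2\tau$ in absolute value. Taking the supremum over $\psi$ gives

$$\|\mathbb Ew'\|_C^2\le72\eta\tau^2\le72\kappa^2\sigma^2Q\,\lambda^{-1-\gamma}n^{-2}.$$

Substitute this in (11) and use (5). ∎

### Proof of Theorem 3

**Part (a).** Let the inputs be positive integers with probabilities $\pi_i\propto i^{-3/2}$. Take $K(i,j)=1+\mathbf 1[i=j]$ and $y=K(1,x)$. The indicator $\mathbf 1_{\{1\}}$ belongs to $\mathcal H$, and $f_{\mathcal H}=K_1=C\mathbf 1_{\{1\}}/\pi_1$. The assumptions thus hold with $r=\gamma=1$, and $\lambda=N^{-1/3}$. Implied constants below may depend on $c_1$ and $c_2$.

*Form of the iterate.* Let $S$ be the set of values other than $1$ that occur among the centers. Let $\hat\pi_i$ and $\tilde\pi_i$ be the relative frequencies of $i$ in the sample and among the centers. Put

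$$a_i=\hat\pi_i+\lambda,\qquad b_i=\tilde\pi_i+\lambda,\qquad\theta_i=a_i/b_i.$$

Test the definition of $M$ against $K_i-K_j=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ for $i,j\in S$. This shows that $b_i(Mf)(i)-a_if(i)$ is constant on $S$. Since $y=1$ on $S$, equation (1) shows in the same way that $b_i(M\tilde f)(i)-a_i$ is constant on $S$.

By induction, every element of (2) has the form $\theta_i\varphi(\theta_i)+\chi(\theta_i)/b_i$ on $S$, where $\varphi$ and $\chi$ are polynomials of degree less than $t$. Take these polynomials for $\hat f$, and set

$$q_k(\theta)=1-\theta\varphi(\theta)-\frac{\chi(\theta)}{\lambda+k/m},\qquad k=1,2.$$

If $i\in S$ occurs exactly $k$ times among the centers, then $f_{\mathcal H}(i)-\hat f(i)=q_k(\theta_i)$. Moreover,

$$(m\lambda+2)q_2(0)-(m\lambda+1)q_1(0)=1,$$

so $|q_k(0)|\gtrsim1$ for at least one $k$.

*The $\theta_i$ fill an interval.* Choose a constant $W>1$ such that

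$$\Big(\frac{\sqrt W+1}{\sqrt W-1}\Big)^t\le\lambda^{-1/4}$$

for all large $N$. This is possible because $t=\mathcal O(\log N)$. Divide $J=[2,2W]$ into $4t^2$ equal cells.

Fix a cell and $k\in\{1,2\}$. There are $\asymp\lambda^{-2/3}/t^2$ indices $i$ for which $(\pi_i+\lambda)/(\lambda+k/m)$ lies in the middle third of the cell. Each has $\pi_i\asymp\lambda\asymp1/m$, so it occurs exactly $k$ times among the centers with probability bounded below.

Let $Z$ count the indices that do so. Changing one center changes $Z$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}Z=\mathcal O(m)$. By Chebyshev's inequality, $\Pr(Z=0)=\mathcal O(\lambda^{1/3}t^4)$. A union bound over the $8t^2$ choices of cell and $k$ still tends to zero.

Also $\mathbb E\sum_i(\hat\pi_i-\pi_i)^2\le1/N=\lambda^3$. Hence $\sup_i|\hat\pi_i-\pi_i|\le\lambda^{5/4}$ with probability tending to one. Replacing $\pi_i$ by $\hat\pi_i$ then moves each ratio by at most $\lambda^{1/4}=o(t^{-2})$.

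So, with probability tending to one, for both values of $k$ every cell contains some $\theta_i$ whose index has center count $k$ and $\pi_i\asymp\lambda$.

*Conclusion.* For a polynomial $q$ of degree at most $t$, the Markov brothers' inequality and the extremal property of Chebyshev polynomials (Rivlin 1990) state that

$$\sup_J|q'|\le\frac{2t^2}{|J|}\sup_J|q|,\qquad|q(0)|\le\Big(\frac{\sqrt W+1}{\sqrt W-1}\Big)^t\sup_J|q|.$$

The second gives $\sup_J|q_k|\gtrsim\lambda^{1/4}$ for some $k$. By the first, $|q_k|$ is at least half of this supremum throughout one cell. Some index with $\pi_i\asymp\lambda$ therefore has error $\gtrsim\lambda^{1/4}$, and $\mathcal R(\hat f)\gtrsim\lambda^{3/2}=N^{-1/2}$.

**Part (b).** Here $\gamma<1$. Let $x=(i,a)$, where $i$ has law $\pi_i\propto i^{-1/\gamma}$ and $a$ is independent and uniform on $\{1,2\}$. Take

$$K((i,a),(j,a'))=aa'\mathbf 1[i=j],$$

and let $y=2$ if $a=1$ and $y=-1$ if $a=2$. Then $\mathcal H\cong\ell^2$ and $C=\operatorname{diag}(5\pi_i/2)$, so $\mathcal N(\lambda)=\mathcal O(\lambda^{-\gamma})$. Since $\mathbb E[ay]=0$, we have $f_{\mathcal H}=0$, which satisfies every source condition.

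Let $p\to\infty$, with $n=\lceil p^{(1+\gamma)/(2r-1)}\rceil$ and $N=np$. Then $p$ is admissible and $n\asymp\lambda^{-1-\gamma}$. With $m=n$ we have $A=B$, so PCG returns the exact local KRLS solution after one step. Its coordinates are

$$f_i=\frac{\sum_{l=1}^na_ly_l\mathbf 1[i_l=i]}{n\lambda+\sum_{l=1}^na_l^2\mathbf 1[i_l=i]}.$$

Consider the $\asymp\lambda^{-\gamma}$ indices with $\lambda\le\pi_i\le2\lambda$. Put $U=n\lambda+\sum_{l\ge2}a_l^2\mathbf 1[i_l=i]$, so that $\mathbb EU\le6n\lambda$. Exchangeability and Jensen's inequality give

$$\mathbb Ef_i=n\pi_i\,\mathbb E\Big[\frac1{U+1}-\frac1{U+4}\Big]\ge\frac{3n\lambda}{(6n\lambda+4)^2}\gtrsim\frac1{n\lambda}.$$

The numerator of $f_i$ has second moment $4n\pi_i$, so $\mathbb Ef_i^2\le8/(n\lambda)$.

Restrict the averaged estimator to these coordinates. Its mean has squared $C$-norm $\gtrsim\lambda^{1-\gamma}/(n\lambda)^2\asymp\lambda^{1+\gamma}$. Its variance in the same norm is

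$$\mathcal O\big(\lambda^{1-\gamma}/(pn\lambda)\big)=\mathcal O(\lambda^{2r})=o(\lambda^{1+\gamma}).$$

Chebyshev's inequality completes the proof. ∎
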